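# A Separation Proof of the Strong Fermat Rule for Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong Fermat rule of Li, Wang, Xu, and Wang for sharp efficient solutions of vector equilibrium problems. The necessary condition follows from one separation of two convex sets, without subdifferential calculus or compactness. The proof works on real normed spaces, for any feasible set and any convex ordering cone, provided that the bifunction vanishes at the reference point and is Fréchet differentiable there in its second variable. When the feasible set is convex and the bifunction is cone-convex in that variable, the condition is also sufficient, with the same sharpness constant. The corresponding results for vector optimization problems and vector variational inequalities follow.

## 1. Introduction

Throughout, $X$ and $Y$ are real normed spaces, $S\subset X$ is nonempty, and $C\subset Y$ is a convex cone containing $0_Y$. The vector equilibrium problem (VEP) associated with a bifunction $F:X\times X\to Y$ is to

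$$\text{find } \hat x\in S \text{ such that } F(\hat x,x)\notin -C\setminus\{0_Y\},\quad \forall x\in S. \tag{1}$$

Li, Wang, Xu, and Wang [1] introduced the following solution concept, in which $B_Y$ is the open unit ball of $Y$.

**Definition 1.** A point $\hat x\in S$ is a *local sharp efficient solution* of (VEP) with constant $\eta>0$ if, for some neighborhood $U$ of $\hat x$,

$$F(\hat x,x)\notin -C+\eta\|x-\hat x\|B_Y,\quad \forall x\in (S\cap U)\setminus\{\hat x\}. \tag{2}$$

The word "local" is omitted when one can take $U=X$.

*Remark 2.* Condition (2) is the same as

$$\|F(\hat x,x)+c\|\ge\eta\|x-\hat x\|,\quad \forall x\in S\cap U,\ \forall c\in C, \tag{3}$$

since this inequality is trivial at $x=\hat x$. We use only the form (3).

Two special cases are of interest. The choice $F(\hat x,x)=f(x)-f(\hat x)$, with $f:X\to Y$, gives the vector optimization problem (VOP) of minimizing $f$ over $S$. Here Definition 1 is due to Jiménez [2]. The choice $F(\hat x,x)=T(\hat x)(x-\hat x)$, where $T$ maps $X$ into the space $\mathbb L(X,Y)$ of continuous linear operators, gives the vector variational inequality (VVI). In both cases sharp efficiency is understood through the associated bifunction.

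Dual conditions for sharp solutions have been studied in several settings. Burke and Ferris [3] and Burke and Deng [4] related tangential and dual descriptions of scalar weak sharp minima, and Domínguez Corella [5] recently characterized scalar sharp minima by linear perturbations. According to the account in [1], Zheng, Yang, and Teo [6] and Zhu, Li, and Xue [7] treated multiobjective and set-valued problems with Mordukhovich's generalized differentiation. In finite dimensions, Rahimi and Soleimani-damaneh [8, Theorems 3.1 and 3.2] obtained conditions for the related notion of robust efficiency by polarizing a condition on the tangent cone. For (VEP) on Banach spaces, the main result is the strong Fermat rule [1, Theorem 7]. The only proof of it known to us is the original one, which applies Clarke's calculus to an extended-real-valued penalty function.

In this paper, we prove that rule directly. We differentiate (3) along a tangent vector and observe that the resulting inequality makes two convex subsets of $Y\times\mathbb R$ disjoint. The functional that separates them is the required multiplier. The argument does not need completeness of the spaces, closedness of $S$ or $C$, or pointedness of $C$, and Fréchet differentiability replaces strict differentiability. We then recover the further characterizations and the applications in [1].

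The ingredients are classical. Passing to tangent directions is a standard step for sharp minima [3, 9], and separation in $Y\times\mathbb R$ is the usual way to obtain Lagrange multipliers [10, Chapter 8]. For sufficiency we follow the idea of [1]. The contribution is the reduction of the necessary condition to these two elementary steps.

## 2. Notations and Preliminaries

We write $\mathbb B_{X^*}$ and $\mathbb B_{Y^*}$ for the closed unit balls of the dual spaces, $A^*$ for the adjoint of $A\in\mathbb L(X,Y)$, and

$$C^+:=\{y^*\in Y^*\mid \langle y^*,c\rangle\ge0,\ \forall c\in C\}.$$

A map $G:X\to Y$ is *$C$-convex* on a convex set $S$ if

$$tG(x)+(1-t)G(u)-G(tx+(1-t)u)\in C,\quad \forall x,u\in S,\ \forall t\in[0,1].$$

It is *Fréchet differentiable* at $\hat x$, with derivative $A=\nabla G(\hat x)\in\mathbb L(X,Y)$, if $G(x)-G(\hat x)-A(x-\hat x)=o(\|x-\hat x\|)$ as $x\to\hat x$. It is *strictly differentiable* there if, more strongly, $G(x)-G(u)-A(x-u)=o(\|x-u\|)$ as $x,u\to\hat x$.

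Let $\hat x\in S$. A vector $v$ belongs to the *Clarke tangent cone* $T_c(S,\hat x)$ if, for all sequences $x_n\to\hat x$ in $S$ and $t_n\to0^+$, there are $v_n\to v$ with $x_n+t_nv_n\in S$ for all $n$; see [11, Section 2.4]. The *Clarke normal cone* and, for convex $S$, the normal cone of convex analysis are

$$\begin{aligned}
N_c(S,\hat x)&:=\{x^*\in X^*\mid\langle x^*,v\rangle\le0,\ \forall v\in T_c(S,\hat x)\},\\
N(S,\hat x)&:=\{x^*\in X^*\mid\langle x^*,x-\hat x\rangle\le0,\ \forall x\in S\}.
\end{aligned}$$

The next facts are well known. We prove them so that no nonsmooth analysis has to be quoted.

**Proposition 3.** *The set $T_c(S,\hat x)$ is a convex cone containing $0_X$. If $S$ is convex, then $N_c(S,\hat x)\subset N(S,\hat x)$.*

*Proof.* The set contains $0_X$, and rescaling $t_n$ shows that it is a cone. Let $v,w$ belong to it, and let $x_n,t_n$ be as in the definition. Choose $v_n\to v$ with $x_n':=x_n+t_nv_n\in S$. Since $x_n'\to\hat x$, there are $w_n\to w$ with $x_n+t_n(v_n+w_n)=x_n'+t_nw_n\in S$. Hence $v+w\in T_c(S,\hat x)$.

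If $S$ is convex and $x\in S$, take $v_n=x-x_n$ when $t_n\le1$ and $v_n=0_X$ otherwise. This shows that $x-\hat x\in T_c(S,\hat x)$, which gives the inclusion. $\square$

The only result quoted in the proof of the main theorem is the following [12, Theorem 3.4(a) and the corollary to Theorem 3.3].

**Proposition 4** (Hahn–Banach). *Let $Z$ be a real normed space.*

(a) *If $P,Q\subset Z$ are disjoint nonempty convex sets and $P$ is open, then some $\ell\in Z^*$ satisfies $\ell(p)<\ell(q)$ for all $p\in P$ and $q\in Q$.*

(b) *For each $z\in Z$, some $z^*\in\mathbb B_{Z^*}$ satisfies $\langle z^*,z\rangle=\|z\|$.*

Corollary 10 also uses the uniform boundedness principle in the following form [12, Theorem 3.18].

**Proposition 5.** *If every $x^*\in X^*$ is bounded above on a set $W\subset X$, then $W$ is bounded in norm.*

## 3. Optimality Conditions

For $\hat x\in S$, put $F_{\hat x}:=F(\hat x,\cdot)$.

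**Theorem 6** (strong Fermat rule). *Let $\hat x\in S$ and $\eta>0$. Suppose that $F(\hat x,\hat x)=0_Y$ and that $F_{\hat x}$ is Fréchet differentiable at $\hat x$, with derivative $A$.*

(i) *If $\hat x$ is a local sharp efficient solution of (VEP) with constant $\eta$, then*

$$\eta\mathbb B_{X^*}\subset A^*(C^+\cap\mathbb B_{Y^*})+N_c(S,\hat x). \tag{4}$$

(ii) *If $S$ is convex, $F_{\hat x}$ is $C$-convex on $S$, and*

$$\eta\mathbb B_{X^*}\subset A^*(C^+\cap\mathbb B_{Y^*})+N(S,\hat x), \tag{5}$$

*then $\hat x$ is a sharp efficient solution of (VEP) with constant $\eta$.*

A subset of $X^*$ has $0_{X^*}$ in its interior exactly when it contains some ball $\eta\mathbb B_{X^*}$. Thus Theorem 6 contains both parts of [1, Theorem 7].

*Proof.* (i) Put $K:=T_c(S,\hat x)$ and fix $x^*\in\eta\mathbb B_{X^*}$. Given $v\in K$ and $c\in C$, choose $v_n\to v$ with $\hat x+v_n/n\in S$. For large $n$, inequality (3) applied to $\hat x+v_n/n$ and $c/n$ gives

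$$\|nF_{\hat x}(\hat x+v_n/n)+c\|\ge\eta\|v_n\|.$$

Letting $n\to\infty$, we obtain

$$\|Av+c\|\ge\eta\|v\|\ge\langle x^*,v\rangle,\quad\forall v\in K,\ \forall c\in C. \tag{6}$$

Hence the subsets

$$P:=\{(y,r)\mid\|y\|<r\},\qquad Q:=\{(Av+c,\langle x^*,v\rangle)\mid v\in K,\ c\in C\}$$

of $Y\times\mathbb R$ are disjoint. The set $P$ is open and convex, and $Q$ is a convex cone containing the origin by Proposition 3.

Let $\ell$ separate them as in Proposition 4(a). Then $\ell<0$ on $P$, because $Q$ contains the origin. Also $\ell\ge0$ on $Q$, because $\ell$ is bounded below on this cone. Since $(0_Y,1)\in P$, a positive rescaling gives $\ell(y,r)=\langle y^*,y\rangle-r$ with $y^*\in Y^*$. The inequality on $P$ now yields $\|y^*\|\le1$, and the inequality on $Q$ reads

$$\langle y^*,Av+c\rangle\ge\langle x^*,v\rangle,\quad\forall v\in K,\ \forall c\in C. \tag{7}$$

Taking $v=0_X$ gives $y^*\in C^+$, and taking $c=0_Y$ gives $x^*-A^*y^*\in N_c(S,\hat x)$. This proves (4).

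(ii) Consider any $x^*=A^*y^*+z^*$ with $y^*\in C^+$ and $z^*\in N(S,\hat x)$. For $x\in S$ and $0<t\le1$, $C$-convexity gives

$$\langle y^*,t^{-1}F_{\hat x}(\hat x+t(x-\hat x))\rangle\le\langle y^*,F_{\hat x}(x)\rangle .$$

Let $t\to0^+$ and use $\langle z^*,x-\hat x\rangle\le0\le\langle y^*,c\rangle$. For all $x\in S$ and $c\in C$, we get

$$\langle x^*,x-\hat x\rangle\le\langle y^*,A(x-\hat x)\rangle\le\langle y^*,F_{\hat x}(x)+c\rangle\le\|y^*\|\,\|F_{\hat x}(x)+c\|. \tag{8}$$

Given $x\in S$, Proposition 4(b) provides $x^*\in\eta\mathbb B_{X^*}$ with $\langle x^*,x-\hat x\rangle=\eta\|x-\hat x\|$. By (5), it has a decomposition as above with $\|y^*\|\le1$. Then (8) is (3) with $U=X$. $\square$

*Remark 7.* The proof of part (i) in [1] uses five facts about the Clarke subdifferential: the generalized Fermat rule, the sum rule for a Lipschitz and a lower semicontinuous function, the chain rule, an estimate for distance functions, and the formula for indicator functions. None of them is needed above.

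One could also pass from (6) to (4) by comparing support functions, in the manner of [3, 4]. That route needs a dual formula for the distance to $-C$, the weak-star closedness of the sum in (4), and a separation in $X^*$. Separating in $Y\times\mathbb R$ produces $y^*$ at once and avoids these steps.

*Remark 8.* Some form of the Hahn–Banach theorem is unavoidable. Let $X$ be a subspace of $Y$, and take $S=X$, $C=\{0_Y\}$, $F(\hat x,x)=x-\hat x$, and $\eta=1$. Then (4) says that every element of $\mathbb B_{X^*}$ extends to an element of $\mathbb B_{Y^*}$.

The proof of the main theorem is complete, and we turn to the further characterizations in [1]. One of them involves the function

$$\varphi(x):=d(F_{\hat x}(x),-C)=\inf_{c\in C}\|F_{\hat x}(x)+c\|.$$

When $\varphi$ is Lipschitz near $\hat x$, its Clarke subdifferential $\partial_c\varphi(\hat x)$ consists of those $x^*\in X^*$ for which

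$$\langle x^*,v\rangle\le\varphi^\circ(\hat x;v):=\limsup_{x\to\hat x,\ t\to0^+}\frac{\varphi(x+tv)-\varphi(x)}{t},\quad\forall v\in X.$$

The same separation computes this set, without the convexity assumed in [1, Lemma 11].

**Lemma 9.** *If $F(\hat x,\hat x)=0_Y$ and $F_{\hat x}$ is strictly differentiable at $\hat x$ with derivative $A$, then $\partial_c\varphi(\hat x)=A^*(C^+\cap\mathbb B_{Y^*})$.*

*Proof.* The function $g:=d(\cdot,-C)$ is sublinear and $1$-Lipschitz, and $F_{\hat x}$ is Lipschitz near $\hat x$. Hence $\varphi$ is Lipschitz near $\hat x$, and

$$\frac{\varphi(x+tv)-\varphi(x)}{t}\le g\!\left(\frac{F_{\hat x}(x+tv)-F_{\hat x}(x)}{t}\right),\quad t>0,$$

with equality at $x=\hat x$. Strict differentiability therefore gives $\varphi^\circ(\hat x;v)=g(Av)$. So $x^*\in\partial_c\varphi(\hat x)$ if and only if $\langle x^*,v\rangle\le\|Av+c\|$ for all $v\in X$ and $c\in C$.

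This condition holds whenever $x^*=A^*y^*$ with $y^*\in C^+\cap\mathbb B_{Y^*}$. Conversely, if it holds, the separation leading to (7) applies with $K=X$ and yields such a $y^*$ with $x^*=A^*y^*$. $\square$

**Corollary 10.** *Let $S$ be convex and let $\hat x\in S$ satisfy $F(\hat x,\hat x)=0_Y$. Suppose that $F_{\hat x}$ is $C$-convex on $S$ and Fréchet differentiable at $\hat x$, with derivative $A$. The following are equivalent:*

(a) *$\hat x$ is a local sharp efficient solution of (VEP);*

(b) *$\hat x$ is a sharp efficient solution of (VEP);*

(c) $0_{X^*}\in\operatorname{int}\big(A^*(C^+\cap\mathbb B_{Y^*})+N(S,\hat x)\big)$;

(d) $0_{X^*}\in\operatorname{int}\big(A^*(C^+)+N(S,\hat x)\big)$;

(e) $A^*(C^+)+N(S,\hat x)=X^*$.

*If $F_{\hat x}$ is strictly differentiable at $\hat x$, they are also equivalent to*

(f) $0_{X^*}\in\operatorname{int}\big(\partial_c\varphi(\hat x)+N(S,\hat x)\big)$.

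*Proof.* The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are trivial. Theorem 6(i) and Proposition 3 give (a)$\Rightarrow$(c), and (d)$\Rightarrow$(e) holds because the set in (d) is a cone.

Assume (e). By (8), every $x^*\in X^*$ is bounded above on

$$W:=\{(x-\hat x)/r\mid x\in S,\ c\in C,\ r>\|F_{\hat x}(x)+c\|\}.$$

By Proposition 5, there is $M>0$ with $\|w\|\le M$ for all $w\in W$. Letting $r$ decrease to $\|F_{\hat x}(x)+c\|$ gives (3) with $U=X$ and $\eta=1/M$, which is (b). Finally, Lemma 9 identifies (f) with (c). $\square$

*Remark 11.* The single use of Proposition 5 replaces the category and weak-star compactness argument of [1, Lemma 9]. In [1, Corollary 12], condition (f) is written with the symbol $\partial$. We read it as $\partial_c$, which agrees with the subdifferential of convex analysis when $F_{\hat x}$ is $C$-convex on all of $X$.

## 4. Applications

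Specializing the bifunction recovers [1, Theorems 13 and 14] under the present assumptions on $X$, $Y$, $S$, and $C$.

**Theorem 12.** *Let $f:X\to Y$ be Fréchet differentiable at $\hat x\in S$, and put $A:=\nabla f(\hat x)$.*

(i) *If $\hat x$ is a local sharp efficient solution of (VOP) with constant $\eta$, then (4) holds.*

(ii) *If $S$ is convex and $f$ is $C$-convex on $S$, then assertions (a)–(e) of Corollary 10, with (VOP) in place of (VEP), are equivalent.*

*Proof.* The map $F_{\hat x}=f-f(\hat x)$ vanishes at $\hat x$, has derivative $A$ there, and is $C$-convex on $S$ whenever $f$ is. Apply Theorem 6 and Corollary 10. $\square$

**Theorem 13.** *Let $T:X\to\mathbb L(X,Y)$ and $\hat x\in S$, and put $A:=T(\hat x)$.*

(i) *If $\hat x$ is a local sharp efficient solution of (VVI) with constant $\eta$, then (4) holds.*

(ii) *If $S$ is convex, then assertions (a)–(e) of Corollary 10, with (VVI) in place of (VEP), are equivalent.*

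*Proof.* The map $F_{\hat x}(x)=A(x-\hat x)$ vanishes at $\hat x$ and has derivative $A$. Being affine, it is $C$-convex on every convex set. Apply Theorem 6 and Corollary 10. $\square$

## References

[1] S.-H. Li, Q. Wang, S. Xu, and J.-X. Wang, "Sharp efficiency for vector equilibrium problems on Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 128178, 6 pages, 2013.

[2] B. Jiménez, "Strict efficiency in vector optimization," *Journal of Mathematical Analysis and Applications*, vol. 265, no. 2, pp. 264–284, 2002.

[3] J. V. Burke and M. C. Ferris, "Weak sharp minima in mathematical programming," *SIAM Journal on Control and Optimization*, vol. 31, no. 5, pp. 1340–1359, 1993.

[4] J. V. Burke and S. Deng, "Weak sharp minima revisited, part I: basic theory," *Control and Cybernetics*, vol. 31, no. 3, pp. 439–469, 2002.

[5] A. Domínguez Corella, "On the geometry of sharp minima," arXiv:2605.24766, 2026.

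[6] X. Y. Zheng, X. M. Yang, and K. L. Teo, "Sharp minima for multiobjective optimization in Banach spaces," *Set-Valued Analysis*, vol. 14, no. 4, pp. 327–345, 2006.

[7] S. K. Zhu, S. J. Li, and X. W. Xue, "Strong Fermat rules for constrained set-valued optimization problems on Banach spaces," *Set-Valued and Variational Analysis*, vol. 20, no. 4, pp. 637–666, 2012.

[8] M. Rahimi and M. Soleimani-damaneh, "Characterization of the norm-based robust solutions in vector optimization," arXiv:1906.06656, 2019.

[9] B. Jiménez, "Strict minimality conditions in nondifferentiable multiobjective programming," *Journal of Optimization Theory and Applications*, vol. 116, no. 1, pp. 99–116, 2003.

[10] D. G. Luenberger, *Optimization by Vector Space Methods*, John Wiley & Sons, New York, NY, USA, 1969.

[11] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, NY, USA, 1983.

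[12] W. Rudin, *Functional Analysis*, McGraw-Hill, New York, NY, USA, 2nd edition, 1991.
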